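# THE SKETCH SIZE FOR FIXED EFFECTS REGRESSIONS UNDER UNIFORM SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform subsample misses rare categories, so it may fail to be a subspace embedding when a regression has many dummies. Can it still reproduce the coefficient of interest? We consider a bounded outcome, a bounded regressor, and a fixed number $d$ of sets of fixed effects with $K$ levels in total. The regressor's variance net of the fixed effects is bounded away from zero. No model is assumed, and there are no conditions on leverage or connectivity.

For $d\le2$, the smallest worst case error with which $m$ uniformly sampled rows recover the full sample coefficient is of order $\min\{1,\ b/\sqrt m+b^2K/(m\log K)\}$. Here $b$ bounds the full sample fixed effects, with $b=1$ for one factor and $1\le b\le K/2$ for two. For any fixed $d$ and $b$, consistent recovery as $K\to\infty$ is possible if and only if $m\log K/K\to\infty$, so the sketch can have fewer rows than there are dummies. If the effects are unrestricted, the size needed for a small fixed error is of order $K/\log K$ for one factor, $K^3/\log K$ for two, and exponential in $K$ for three or more. With three factors, least squares on the sketch can need exponentially many rows even when every full sample fixed effect is zero.

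## 1 Introduction

A researcher facing a very large file often draws a random subset of its rows, runs the intended regression, and lets the software discard the dummies that have become collinear. The hope is that the coefficient of interest will be close to its full sample value. This paper asks how many rows that requires, and whether least squares is the right way to use them.

Lee and Ng (2020) brought the theory of sketching to bear on this question. Their guarantees rest on a subspace embedding, for which uniform sampling is known to suffice once $m$ is of order $n\ell_{\max}\log K$. Here $n$ is the number of rows and $\ell_{\max}$ the largest leverage score. One category observed only once gives $\ell_{\max}=1$, and the rule then asks for the whole file. Their two applications show that a loss of rank may or may not matter. In a wage equation with experience dummies it comes with estimates that appear biased. In a regression with 423 covariates, the uniform sketches lose between 54 and 132 of them and the coefficient of interest moves little.

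Later work does not settle the matter. The distribution theory of Ahfock, Astle and Richardson (2021) and Lee and Ng (2022) holds the number of regressors fixed. So does the study of rare binary features by Dong, Yan, Zhang and Wang (2026). Cattaneo, Jansson and Newey (2018), Jochmans and Weidner (2019) and Kline, Saggio and Sølvsten (2020) allow many fixed effects, but work within a regression model and under conditions on leverage or connectivity.

We treat the data as arbitrary bounded numbers and the full sample coefficient as the target. The relevant quantity turns out to be the size of the fixed effects. With one or two factors we find the minimax error up to constants, for every $m$. With any fixed number of factors and bounded effects, we find that $K/\log K$ is the threshold for consistency. A sketch of this size need not have anything close to full rank.

The factor $\log K$ is familiar from the estimation of entropy and support size (Valiant and Valiant, 2011; Jiao, Venkat, Han and Weissman, 2015; Wu and Yang, 2016). It also appears in the lower bound of Zeng, Balakrishnan, Han and Kennedy (2024) for treatment effects with one discrete covariate. Our one-factor result is a close relative of these, and our lower bounds use the moment matching method of Wu and Yang. Those problems concern sums over cells, which can be handled one cell at a time. With two or more factors, the target involves the inverse of an unknown matrix that links the cells. Kong and Valiant (2018) approximate such an inverse by a polynomial to estimate a residual variance from fewer rows than regressors, but under fourth moment conditions that rare dummies violate.

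Our estimator runs stochastic gradient descent once through the sketch and extrapolates its path to a time that the sketch is too small to reach. The components are known. Averaging of constant step iterates is studied by Bach and Moulines (2013), the polynomial is the Chebyshev case of Brakhage's (1987) methods, and estimating two nuisance functions on separate subsamples follows Newey and Robins (2018). What we show is that the combination is minimax optimal over all two-way designs.

### 1.1 Motivating Examples

Suppose that $x=\pm1$ is balanced within every group. Half of the rows form one large group in which $y=0$. The other half form groups of two in which $y=x$. The full sample within-group slope is $1/2$. In a small sketch, almost every row drawn from the second half is alone in its group and is absorbed by its own dummy. Least squares then gives a slope near zero. The rows that it ignores carry half of the variation in $x$.

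A second difficulty arises with two factors, such as the workers and firms of Abowd, Kramarz and Margolis (1999). Suppose that firms lie along a chain, and that common moves between neighbors show a wage gain of one unit at each step. A rare worker who is paid the same at both ends then has a residual proportional to the length of the chain. A very small share of such rows can determine the fit. With three factors, the effects along a chain can grow like the Fibonacci numbers. These examples generate our lower bounds.

## 2 Regressions with Fixed Effects

The data are $(y_i,x_i,w_i)$, $i=1,\ldots,n$. There are $d$ factors with at most $K$ levels in total. The vector $w_i\in\{0,1\}^K$ marks the level of each factor in row $i$. We take $K\ge8d$ throughout.

Let $P$ be the empirical distribution of the rows, $E_P$ the average over them, and $L=E_P[ww^T]$. For a variable $z$, let $\phi_z$ minimize $E_P(z-w^T\phi)^2$ and put $e_z=z-w^T\phi_z$. The residual does not depend on which minimizer is used. The full sample coefficient on $x$ is
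$$\hat\beta=S_{xy}/S_{xx},\qquad S_{zz'}=E_P[e_ze_{z'}].$$

**Assumption FE:** (i) $|x_i|\le1$ and $|y_i|\le1$ for all $i$; (ii) $S_{xx}\ge v$ for a given $v\in(0,1/4]$.

**Assumption B:** For a given $b\ge1$, $\phi_x$ and $\phi_y$ can be chosen with all entries in $[-b,b]$.

Setting $b=\infty$ removes Assumption B. Assumption FE implies $|\hat\beta|\le v^{-1/2}$.

The sketch consists of $m$ rows drawn uniformly with replacement, and $\mathbb E$ denotes expectation over these draws. Define
$$R(m,K,b)=\inf_{\tilde\beta}\ \sup\ \mathbb E|\tilde\beta-\hat\beta|.$$
The infimum is over all functions of the sketch. The supremum is over all datasets, of any size $n$, that satisfy FE and B. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $v$, and logarithms are natural.

Lower bounds on $R$ apply to any method that reads only $m$ rows of a file in unknown order. If each row is replicated many times and the file is shuffled, the rows read are arbitrarily close in distribution to a uniform sketch.

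Each of our estimators is a ratio $\tilde S_{xy}/\tilde S_{xx}$. We truncate it to $[-1/v,1/v]$ and set it to zero if $\tilde S_{xx}\le0$. Separating the cases $\tilde S_{xx}\ge v/2$ and $\tilde S_{xx}<v/2$, and using Markov's inequality for the second, gives
$$\mathbb E|\tilde\beta-\hat\beta|\lesssim \mathbb E|\tilde S_{xy}-S_{xy}|+\mathbb E|\tilde S_{xx}-S_{xx}|.\tag{1}$$

Assumption B always holds for some $b$ that does not depend on $n$.

**Lemma 1** *If $|z|\le1$, there is a minimizer with $\|\phi_z\|_\infty\le\bar b$, where*
$$\bar b=1\ \ (d=1),\qquad \bar b=K/2\ \ (d=2),\qquad \bar b=(d+1)^{K/2}\ \ (d\ge3).$$

For $d=1$ the effects are group means. For $d=2$, reverse the signs of the second factor's effects, so that fitted values are differences of effects. Sort the $K$ effects. If two consecutive values differ by more than one, lower everything above the gap until the gap equals one. Each affected fitted value moves toward zero and remains at least one in absolute value, so no squared residual increases. We obtain a minimizer with range at most $K-1$, which can be centered at zero.

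For $d\ge3$, keep a maximal independent set of columns. By Jacobi's formula, the least squares solution is a convex combination of the solutions to the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). In Cramer's rule for such a subsystem, the denominator is a nonzero integer. The numerator is at most $(d+1)^{K/2}$ in absolute value by Hadamard's inequality. This proves the lemma.

## 3 Statistical Limits of Uniform Sampling

### 3.1 The Best Attainable Error

For $d\ge3$, write $b_*=(3/2)^{\lfloor K/4\rfloor-1}$.

**Theorem 1** *Consider the datasets that satisfy Assumptions FE and B.*

*(i) If $d\le2$ and $1\le b\le\bar b$, then for every $m$,*
$$R(m,K,b)\asymp\min\Big\{1,\ \underbrace{\frac b{\sqrt m}}_{\text{sample size}}+\underbrace{\frac{b^2K}{m\log K}}_{\text{rare levels}}\Big\}.\tag{2}$$
*The estimator of Section 4 attains this rate without knowledge of $b$.*

*(ii) If $d\ge3$ and $1\le b\le b_*$, then $R(m,K,b)$ is at least a constant times the right side of (2). For every $b\ge1$,*
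$$R(m,K,b)\lesssim\frac b{\sqrt m}+b^2\min\Big\{\frac Km,\ \frac K{m\log K}+\frac1{\log^2K}\Big\}.\tag{3}$$

The bounds involve neither $n$ nor the leverage scores. In part (ii) they differ by at most a factor of order $\log K$. For fixed $b$, they agree when $m\le K\log K$ and when $m\ge K^2$. This is enough to locate the threshold for consistency.

**Corollary 1** *Fix $d\ge1$ and $1\le b<\infty$, and let $K\to\infty$. Then $R(m,K,b)\to0$ if and only if $m\log K/K\to\infty$.*

At most $dn$ levels can occur in a file. Under FE and B with $d$ and $b$ fixed, any sketch with $m\log n/n\to\infty$ therefore suffices. A vanishing share of the rows recovers the coefficient even when the number of fixed effects is proportional to $n$.

### 3.2 Least Squares on the Sketch

Let $\tilde\beta_{OLS}$ be the coefficient obtained from the sketch after collinear dummies are dropped, truncated as in Section 2.

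**Theorem 2** *Consider the datasets that satisfy Assumption FE.*

*(i) For every $d$,*
$$\sup\ \mathbb E|\tilde\beta_{OLS}-\hat\beta|\lesssim\min\Big\{1,\ \frac{\bar b}{\sqrt m}+\frac{\bar b^2K}m\Big\}.$$
*For $d\le2$ the two sides are of the same order.*

*(ii) Let $d=2$ and $m\le cK^2/\log K$ for a small absolute constant $c>0$, or let $d\ge3$ and $m\le b_*$. Then there is a dataset with $\phi_x=\phi_y=0$ for which $\mathbb E|\tilde\beta_{OLS}-\hat\beta|\ge1/4$.*

Part (i) shows that a loss of rank need not be harmful. With one factor, least squares is consistent once $m/K\to\infty$, however many dummies are dropped. Part (ii) shows that with more factors, small full sample effects do not protect least squares. A few unsampled rows may be all that keeps those effects small.

## 4 An Extrapolated Estimator

The following procedure takes $N$ sampled rows $(w_t,z_t)$, a positive diagonal matrix $G$ of step sizes, and an integer $D$ with $0\le D<N$.

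**Algorithm EX:**

1. Set $\theta_0=0$ and $\theta_t=\theta_{t-1}+Gw_t(z_t-w_t^T\theta_{t-1})$.
2. With $k=\lfloor N/(D+1)\rfloor$, form $\psi_j=k^{-1}\sum_{t=jk}^{jk+k-1}\theta_t$ for $j=0,\ldots,D$.
3. Return
$$\tilde\phi=\sum_{j=0}^Dc_j\psi_j,\qquad c_j=\frac{(-1)^{D-j}4^j}{2D+1}\binom{D+j}{2j}.$$

The output is a fixed linear combination of the updates, so it takes $O(dN+K)$ arithmetic operations.

Set $N=\lfloor m/4\rfloor$ and $D=\lfloor(\log K)/16\rfloor$. If $N\le D$, return zero. Otherwise divide the sketch into four parts of $N$ rows.

The first part determines the step sizes. If $d\le2$, take $G=I/4$. If $d\ge3$, let $N_u$ count the appearances of level $u$ in this part, and take
$$G_{uu}=\frac{\log K}{32d\,(N_u+8\log K)}.$$
Apply Algorithm EX to $x$ on the second part to obtain $\tilde\phi_x$. Apply it to $x$ and to $y$ on the third part to obtain $\tilde\phi'_x$ and $\tilde\phi'_y$. On the fourth part, form
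$$\tilde x_i=x_i-w_i^T\tilde\phi_x,\qquad \tilde x_i'=x_i-w_i^T\tilde\phi'_x,\qquad \tilde y'_i=y_i-w_i^T\tilde\phi'_y.$$
The estimator $\tilde\beta_{EX}$ is the truncated ratio of $\tilde S_{xy}=N^{-1}\sum\tilde x_i\tilde y_i'$ to $\tilde S_{xx}=N^{-1}\sum\tilde x_i\tilde x'_i$. It is an instrumental variables estimator in which one residual of $x$ instruments another.

The next lemma does not use the fact that the controls are dummies.

**Lemma 2** *Let $G$ be fixed with $w^TGw\le1/2$ for every row. Suppose that each of two variables $z,z'$ satisfies, for every row and every $0\le t\le N$,*
$$\phi_z^TG^{-1}\phi_z\le A,\qquad |e_z|\le M,\qquad |e_z+w^T(I-GL)^t\phi_z|\le M.\tag{4}$$
*Let $\tilde\phi$ and $\tilde\phi'$ come from independent runs of Algorithm EX for $z$ and $z'$. For $N$ further independent rows, put*
$$\Delta_i=(z_i-w_i^T\tilde\phi)(z'_i-w_i^T\tilde\phi')-e_{z,i}e_{z',i}.$$
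*Then*
$$\Big[\mathbb E\Big(\frac1N\sum_i\Delta_i\Big)^2\Big]^{1/2}\le\frac{6A}{N(D+1)}+\frac{32\sqrt K\,(D+1)^2\,36^DM^2}{N}.\tag{5}$$

Extrapolation divides the bias by $D+1$, at the cost of noise that grows exponentially in $D$. This noise can make $\tilde\phi$ a very poor estimate of the fixed effects. But it enters (5) through the inner product of two independent vectors, and so contributes $\sqrt K$ instead of $K$. When $A$ is of order $K$, there is room to take $D$ proportional to $\log K$.

## 5 The Choice of $m$

For $d\le2$, Theorem 1 shows that a sufficiently small worst case error $\varepsilon$ requires
$$m\asymp\frac{b^2}{\varepsilon^2}+\frac{b^2K}{\varepsilon\log K}.$$
With two factors and unrestricted effects, this is $K^2/\varepsilon^2+K^3/(\varepsilon\log K)$. The table gives the order in $K$ of the required size for a small fixed $\varepsilon$ under Assumption FE.

| Effects | Estimator | $d=1$ | $d=2$ | $d\ge3$ |
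|---|---|---|---|---|
| Bounded by a constant | Best | $K/\log K$ | $K/\log K$ | $K/\log K$ |
| Bounded by a constant | OLS | $K$ | at least $K^2/\log K$ | $e^{\Theta(K)}$ |
| Unrestricted | Best | $K/\log K$ | $K^3/\log K$ | $e^{\Theta(K)}$ |
| Unrestricted | OLS | $K$ | $K^3$ | $e^{\Theta(K)}$ |

For comparison, a countsketch with $O(K^2)$ rows is a subspace embedding for any design (Nelson and Nguyen, 2013), but forming it requires reading the whole file.

For inference, the error from rare levels must be small relative to the standard error. Let
$$V=\frac{E_P[e_x^2(e_y-\hat\beta e_x)^2]}{S_{xx}^2},\qquad \tilde V=\frac{N^{-1}\sum\tilde x_i^2(\tilde y'_i-\tilde\beta_{EX}\tilde x'_i)^2}{\tilde S_{xx}^2}.$$

**Corollary 2** *Let $d\le2$. Consider a sequence of datasets satisfying FE and B with a fixed finite $b$ and with $V$ bounded away from zero, and let $m\to\infty$. If $K/(\sqrt m\log K)\to0$, then*
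$$\sqrt{N/\tilde V}\,(\tilde\beta_{EX}-\hat\beta)\to_d\mathcal N(0,1).$$
*If instead $K/(\sqrt m\log K)\to\infty$, then $\sqrt m\,R(m,K,b)\to\infty$.*

In the terminology of Lee and Ng (2020), an inference conscious sketch for this problem is one that is large relative to $(K/\log K)^2$.

## 6 Concluding Remarks

For bounded variables and a well identified coefficient, we have shown the following.

1. A uniform sketch can reproduce a fixed effects coefficient without preserving rank.
2. With a fixed number of factors and bounded effects, the threshold is $K/\log K$ rows.
3. With unrestricted effects, it is $K/\log K$, $K^3/\log K$ or exponential in $K$, according as there are one, two or more factors.
4. Least squares on the sketch can require far more rows than are necessary.

These are worst case results, and a particular dataset may need fewer rows. The constants, including those in $D$ and $G$, were chosen to simplify the proofs and are not practical recommendations. Two questions remain open. One is whether the term $1/\log^2K$ can be removed from (3). The other is the exact threshold for least squares with two factors and bounded effects.

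# Appendices

## A Proof of Lemma 2

Replace $w$ by $G^{1/2}w$ and each coefficient vector $\phi$ by $G^{-1/2}\phi$. We may then assume that $G=I$, $\|w\|^2\le1/2$ and $\|\phi_z\|^2\le A$. Put $H=I-L$ and $\zeta_t=\phi_z-\theta_t$. Since $E_P[we_z]=0$, the vectors
$$\xi_t=w_t(e_{z,t}+w_t^T\zeta_{t-1})-L\zeta_{t-1}$$
are martingale differences, and
$$\zeta_t=H^t\phi_z-\sum_{s=1}^tH^{t-s}\xi_s.\tag{6}$$

**Step 1: Residuals along the path.** We claim that for every fixed row of the data and every $t\le N$,
$$\mathbb E(e_z+w^T\zeta_t)^2\le2M^2.\tag{7}$$
This holds at $t=0$ by (4). Suppose it holds at all times before $t$. Row $s$ is independent of $\zeta_{s-1}$, so $\operatorname{Cov}(\xi_s)\preceq2M^2L$ for $s\le t$. By (6),
$$\operatorname{Cov}(\zeta_t)\preceq2M^2\sum_{j\ge0}LH^{2j}\preceq2M^2I.$$
Hence $e_z+w^T\zeta_t$ has variance at most $M^2$. Its mean is at most $M$ in absolute value by (4). This proves (7).

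**Step 2: Bias.** Let $p(u)=\sum_jc_ju^j$. The $c_j$ are the coefficients of the Chebyshev polynomial of the second kind $U_{2D}$, divided by $2D+1$. Thus
$$p(\cos^2\omega)=\frac{\sin((2D+1)\omega)}{(2D+1)\sin\omega}.$$
It follows that $\sum_jc_j=1$ and that $q\,p(1-q)^2\le(2D+1)^{-2}$ for $q\in[0,1]$. Since the signs of the $c_j$ alternate,
$$\sum_j|c_j|\le|U_{2D}(\sqrt{-1})|\le(1+\sqrt2)^{2D}\le6^D.$$

Let $\zeta=\phi_z-\tilde\phi$. By (6), $\mathbb E\zeta=p(H^k)\,k^{-1}\sum_{t<k}H^t\phi_z$. For an eigenvalue $\lambda>0$ of $L$, put $q=1-(1-\lambda)^k$. Then $q\le k\lambda$, and the corresponding multiplier in $\|L^{1/2}\mathbb E\zeta\|^2$ is
$$\lambda\,p(1-q)^2\Big(\frac q{k\lambda}\Big)^2\le\frac{q\,p(1-q)^2}k\le\frac1{k(2D+1)^2}.$$
Since $k\ge N/(2(D+1))$,
$$\|L^{1/2}\mathbb E\zeta\|^2\le B^2:=\frac{2A}{N(D+1)}.\tag{8}$$

**Step 3: Covariance.** By (6), $\zeta-\mathbb E\zeta=-\sum_{s\le N}h_s(L)\xi_s$, where
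$$h_s(\lambda)=\sum_j\frac{c_j}k\sum_{t=\max(jk,s)}^{jk+k-1}(1-\lambda)^{t-s}.$$
Each inner sum is at most $1/\lambda$, so $\lambda|h_s(\lambda)|\le6^D/k$. Therefore
$$\operatorname{Cov}(L^{1/2}\zeta)\preceq2M^2\sum_sL^2h_s(L)^2\preceq\sigma^2I,\qquad\sigma^2:=\frac{8(D+1)^236^DM^2}N.\tag{9}$$
In particular, $\mathbb E[\zeta^TL\zeta]\le B^2+K\sigma^2$. Also, by (7) and the triangle inequality, every fixed row satisfies
$$\mathbb E(w^T\zeta)^2\le36^D(1+\sqrt2)^2M^2\le6\cdot36^DM^2.\tag{10}$$
The same bounds hold for $\zeta'=\phi_{z'}-\tilde\phi'$.

**Step 4: The product.** We have
$$\Delta_i=e_{z,i}\,w_i^T\zeta'+e_{z',i}\,w_i^T\zeta+(w_i^T\zeta)(w_i^T\zeta').$$
The row, $\zeta$ and $\zeta'$ are mutually independent. Using (10) on the last term,
$$\mathbb E\Delta_i^2\le3(2+6\cdot36^D)M^2(B^2+K\sigma^2)\le3N\sigma^2(B^2+K\sigma^2).\tag{11}$$
Given $(\zeta,\zeta')$, the $\Delta_i$ are independent with mean $\zeta^TL\zeta'$. By (8), (9) and independence,
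$$|\mathbb E[\zeta^TL\zeta']|\le B^2,\qquad\operatorname{Var}(\zeta^TL\zeta')\le2\sigma^2B^2+K\sigma^4.$$
The left side of (5) is therefore at most
$$B^2+(5\sigma^2B^2+4K\sigma^4)^{1/2}\le3B^2+4\sqrt K\sigma^2,$$
which is the right side of (5). *Q.E.D.*

## B Proofs of the Upper Bounds

Under FE and B, $|e_x|\le2db$ and $E_Pe_z^2\le1$ for $z\in\{x,y\}$. Hence
$$\mathbb E\Big|\frac1N\sum_ie_{x,i}e_{z,i}-S_{xz}\Big|\le\frac{2db}{\sqrt N}.\tag{12}$$
We may assume $N>D$, since otherwise the claimed bounds exceed a positive constant. Our choice of $D$ gives $D+1\ge(\log K)/16$ and $36^D\le K^{1/4}$.

**The case $d\le2$.** Here $w^TGw=d/4\le1/2$. If $d=1$, the matrix $I-L/4$ is diagonal with entries in $[0,1]$. If $d=2$, reversing the signs of the second factor turns $L$ into a graph Laplacian. Then $I-L/4$ has nonnegative entries and unit row sums. In both cases $\|(I-GL)^t\phi_z\|_\infty\le b$.

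Thus (4) holds with $A=4Kb^2$ and $M=3db$. The right side of (5) is at most a constant times
$$\frac{b^2K}{m\log K}+\frac{b^2K^{3/4}\log^2K}m\lesssim\frac{b^2K}{m\log K}.$$
Together with (1) and (12), this proves the upper bound in (2).

**The case $d\ge3$.** Let $\pi_u$ be the full sample frequency of level $u$. Consider the event that
$$N\pi_u\le2N_u+16\log K\quad\text{for all }u.$$
The inequality is automatic if $N\pi_u\le16\log K$. Otherwise, by the Chernoff bound, it fails with probability at most $e^{-N\pi_u/8}\le K^{-2}$. The event therefore has probability at least $1-1/K$.

Condition on a first part for which it holds. Row $u$ of $GL$ is nonnegative, with sum $dG_{uu}\pi_u\le(\log K)/(16N)$. Consequently $\|(I-GL)^t\phi_z\|_\infty\le bK^{1/16}$ for $t\le N$. Also $w^TGw\le1/2$ and $\sum_uN_u=dN$. So (4) holds with
$$M=3dbK^{1/16},\qquad A=32db^2\Big(\frac{dN}{\log K}+8K\Big).$$
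The right side of (5) is at most a constant times
$$b^2\Big(\frac1{\log^2K}+\frac K{m\log K}+\frac{K^{7/8}\log^2K}m\Big).$$
The third term is dominated by the second. Because the estimator is truncated, the exceptional event contributes $O(1/K)$. With (1) and (12), this gives the second alternative in (3).

The first alternative comes from constrained least squares. We use the offset symmetrization argument of Liang, Rakhlin and Sridharan (2015). Write $P_m$ for the average over the sketch.

**Lemma 3** *If $|z|\le1$, $b\ge1$ and $\|\phi_z\|_\infty\le b$, then*
$$\mathbb E\Big|\min_{\|\phi\|_\infty\le b}P_m(z-w^T\phi)^2-S_{zz}\Big|\lesssim\frac b{\sqrt m}+\frac{b^2K}m.$$

**Proof.** Let $F=2db$, and let $f$ range over the functions $w^T(\phi-\phi_z)$ with $\|\phi\|_\infty\le b$. Then $|f|\le F$ and $|e_z|\le F$. The minimum equals $P_me_z^2-Q$, where
$$0\le Q=\sup_fP_m(2e_zf-f^2)\le\sup_f\big[2P_m(e_zf)-\tfrac12E_Pf^2\big]+\sup_f\big[\tfrac12E_Pf^2-P_mf^2\big].$$
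As in (12), $\mathbb E|P_me_z^2-S_{zz}|\le F/\sqrt m$. With $g=P_m(we_z)$, the first supremum is at most $2g^TL^+g$. Its mean is at most $2F^2K/m$.

For the second supremum, Jensen's inequality lets us replace $E_P$ by the average $P'_m$ over an independent sketch. Now
$$\tfrac12P'_mf^2-P_mf^2=\tfrac34(P'_m-P_m)f^2-\tfrac14(P'_m+P_m)f^2.$$
Exchanging the paired rows at random bounds the expected supremum by
$$\frac2m\,\mathbb E\sup_f\sum_i\big(\tfrac34\epsilon_if_i^2-\tfrac14f_i^2\big),$$
where the $\epsilon_i$ are independent random signs.

The contraction inequality (Meir and Zhang, 2003) states that, for any function $a$ and any $\ell$-Lipschitz $\psi$,
$$\mathbb E_\epsilon\sup_f\Big[a(f)+\sum_i\epsilon_i\psi(f_i)\Big]\le\mathbb E_\epsilon\sup_f\Big[a(f)+\ell\sum_i\epsilon_if_i\Big].$$
We may therefore replace $\frac34\epsilon_if_i^2$ by $\frac32F\epsilon_if_i$. The vector $(f_i)$ lies in a subspace of dimension at most $K$. Maximizing over that subspace gives the bound $(2/m)(3F/2)^2K$. *Q.E.D.*

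Apply Lemma 3 to $x$ and to $z_\pm=(x\pm y)/2$. Since $S_{xy}=S_{z_+z_+}-S_{z_-z_-}$, inequality (1) gives the first alternative in (3).

**Proof of Corollary 2.** By the case $d\le2$ above, $\tilde S_{xz}=N^{-1}\sum e_{x,i}e_{z,i}+o_p(N^{-1/2})$. The truncation is inactive with probability tending to one, because $|\hat\beta|\le1/(2v)$. Hence
$$\sqrt N(\tilde\beta_{EX}-\hat\beta)=\frac1{\sqrt N}\sum_i\frac{e_{x,i}(e_{y,i}-\hat\beta e_{x,i})}{S_{xx}}+o_p(1).$$
The summands are independent and bounded, with mean zero and variance $V$, so the Lindeberg theorem applies. By (11), $\mathbb E\Delta_i^2=O(K^{3/2}\log^4K/N)\to0$. This gives $\tilde V-V\to_p0$. The last claim follows from the lower bound in Theorem 1. *Q.E.D.*

## C Proof of the Lower Bounds in Theorem 1

### C.1 A Family of Datasets

We specify a finite measure $\mu$ on rows and let $P$ be its normalization. Normalizing does not change $\hat\beta$. The measure has three components.

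**The anchor.** Two rows of mass $1/2$ have $(x,y)=(\pm1,0)$. They share $d$ levels that are used nowhere else. In all other rows $x=y$, and we call the common value $z$.

**The chain** (only for $d\ge2$). Fix an integer $1\le h\le K/4$. For $2-d\le i\le h$, assign levels $u_i^+$ and $u_i^-$ to factor $i\bmod d$, with $u_i^+=u_i^-$ when $i\le0$. For each $i=1,\ldots,h$ there are two rows:
$$(u_i^+,u_{i-1}^-,\ldots,u_{i-d+1}^-)\ \text{ with }z=1,\qquad(u_i^-,u_{i-1}^+,\ldots,u_{i-d+1}^+)\ \text{ with }z=-1.$$
Define $f_i=0$ for $i\le0$ and $f_i=1+f_{i-1}+\cdots+f_{i-d+1}$ for $i\ge1$. The effects $\phi^\circ(u_i^\pm)=\pm f_i$ fit these rows exactly. We have $f_i=i$ if $d=2$, and $f_i\ge(3/2)^{i-1}$ if $d\ge3$. In both cases $f_{i+1}\le2f_i$ for $i\ge1$. Put $\Lambda=2f_h$.

Let $V_i\in\mathbb R^K$ be the indicator of $u_i^+$ minus that of $u_i^-$. The dummy vectors in the $i$th pair of rows differ by $\rho_i=V_i-V_{i-1}-\cdots-V_{i-d+1}$. By induction, $V_h=\sum_ig_i\rho_i$ for positive integers $g_i$ with sum $f_h$. Give both rows of pair $i$ the mass $g_i/\Lambda$. The chain then has mass one, and
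$$\int_{\rm chain}zw\,d\mu=V_h/\Lambda.\tag{13}$$

**The bridges.** There are at most $J=\lfloor K/(4d)\rfloor$ bridges. Bridge $j$ consists of two rows with masses $p_j$ and $q_j$. If $d\ge2$, one row has level $u_h^+$ and the other $u_h^-$. They share new levels of the remaining factors, and both have $z=0$. If $d=1$, they share one new level and have $z=\pm1$, and we put $\Lambda=2$.

The construction uses at most $3K/4+2d\le K$ levels. Let
$$T=\Lambda^2\sum_j\frac{p_jq_j}{p_j+q_j}.$$

**Lemma 4** *If the bridges have total mass at most one, then FE holds, B holds with $b=\Lambda/2$, and*
$$\hat\beta=\frac T{1+T}\quad(d=1),\qquad\hat\beta=\frac T{1+2T}\quad(d\ge2).$$

**Proof.** Let $S$ be the minimum of $\int(z-w^T\phi)^2d\mu$ over the rows outside the anchor. Then $\hat\beta=S/(1+S)$. The total mass is at most three, so $S_{xx}\ge1/3$. If $d=1$, then $S=T$ and the effects are group means.

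Let $d\ge2$ and put $s=V_h^T\phi/\Lambda$. By (13) and Jensen's inequality, the loss on the chain is
$$\int_{\rm chain}(1-z\,w^T\phi)^2d\mu\ge(1-s)^2,$$
with equality at $\phi=s\phi^\circ$. Minimizing over the new levels, the bridges contribute $Ts^2$. The optimum is $s=1/(1+T)$, which gives $S=T/(1+T)$. Each bridge needs only one nonzero effect, equal to a weighted average of $\pm sf_h$. All effects are thus at most $f_h$ in absolute value. *Q.E.D.*

In both cases $d\hat\beta/dT\ge1/9$ on $[0,1]$. Rational bridge masses give actual datasets. We may allow real masses, since $\hat\beta$ and the law of the sketch are continuous in them.

### C.2 Two Poisson Mixtures

The next construction follows Wu and Yang (2016).

**Lemma 5** *Let $r\ge1$ be an integer and $a=1/(60r)$. There are random variables $U^{(0)},U^{(1)}\in[0,r/20]$, both with mean $a$, such that*
$$E\frac{aU^{(0)}}{a+U^{(0)}}-E\frac{aU^{(1)}}{a+U^{(1)}}\ge\frac a{30},$$
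*and the Poisson mixtures with intensities $U^{(0)}$ and $U^{(1)}$ are within $e^{-r}$ in total variation.*

**Proof.** We use two classical facts.

- For $\kappa>1$, the error of best uniform approximation to $1/(s+\kappa)$ on $[-1,1]$ by polynomials of degree $r$ is $(\kappa-\sqrt{\kappa^2-1})^r/(\kappa^2-1)$. This is due to Chebyshev; see Achieser (1956).
- For any continuous function on $[-1,1]$, there are two probability measures with the same first $r$ moments whose integrals of the function differ by twice its best approximation error. See Wu and Yang (2016).

Take $\kappa=1+2/r^2$ and $X=a(1+r^2(1+s))\in[a,r/20]$. Then $a/(a+X)=r^{-2}/(s+\kappa)$. We have $\kappa^2-1\le8/r^2$, and $\kappa=\cosh\eta$ for some $\eta\le2/r$. There are therefore two laws for $X$ with the same first $r$ moments under which the means of $a/(a+X)$ differ by at least $e^{-2}/4>1/30$.

Under each law, let $U=X$ with probability $a/X$, and $U=0$ otherwise. Then $E\psi(U)=aE[\psi(X)/X]$ whenever $\psi(0)=0$. This gives the claims about means, and shows that the first $r$ moments of $U$ agree. Expanding $e^{-U}U^j/j!$ in powers of $U$ and summing over $j$ bounds the total variation distance by
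$$\sum_{l>r}\frac{2^l(r/20)^l}{l!}\le\sum_{l>r}(e/10)^l\le e^{-r}.\qquad\textit{Q.E.D.}$$

### C.3 Completion of the Proof

For $d\ge2$, take the largest $h\le K/4$ with $f_h\le b$. In the ranges of $b$ stated in Theorem 1, we then have $\Lambda\asymp b$. Since $R$ is nonincreasing in $m$, we may assume that $m\ge100$.

Consider the experiment in which each row type appears an independent Poisson number of times, with mean $2m$ times its mass. The total mass is at least one. By Chebyshev's inequality, the experiment supplies at least $m$ independent draws from $P$ with probability at least $0.98$. Any sketch estimator can therefore be used in it, at an added failure probability of $0.02$.

**The sample size term.** Use one bridge with $p=q=t/\Lambda^2$. Let $t$ be $1$ or $1+\delta$, where $\delta=\min\{1,\Lambda/(10\sqrt m)\}$. Then $T=t/2$, so the two values of $\hat\beta$ differ by at least $\delta/18$. The Kullback–Leibler divergence between the two experiments is at most $4m\delta^2/\Lambda^2\le0.04$. The two error probabilities of any test thus sum to at least $0.85$.

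By Markov's inequality, an estimator with worst case mean error $R'$ yields a test whose error probabilities are each at most $0.02+36R'/\delta$. Hence
$$R\gtrsim\min\{1,b/\sqrt m\}.$$

**The rare levels term.** If $K$ is bounded by a constant depending on $d$, the preceding bound suffices. So let $K$ be large. Take $r=\lceil2\log K\rceil$ in Lemma 5, and suppose first that $m\ge100\Lambda^2Ja$. Use $J$ bridges with
$$p_j=\frac a{2m},\qquad q_j=\frac{U_j}{2m}.$$
Under hypothesis $\nu\in\{0,1\}$, the $U_j$ are independent copies of $U^{(\nu)}$. The two laws of the observed counts are within $Je^{-r}\le1/K$ in total variation.

The expected mass of the bridges is $Ja/m\le0.01$, so Lemma 4 applies with probability at least $0.99$. Put $\tau=\Lambda^2Ja/(2m)\le1$. Then $0\le T\le\tau$, and the standard deviation of $T$ is at most $\tau/\sqrt J$. Its two means differ by at least $\tau/30$. For large $K$, $T$ lies within $\tau/120$ of its mean with probability at least $0.99$.

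On these events, the values of $\hat\beta$ under the two hypotheses are separated by $\tau/540$. An estimator with worst case mean error $R'$ yields a test whose error probabilities are each at most $0.04+1080R'/\tau$. Their sum is at least $1-1/K$. Therefore
$$R\gtrsim\tau\asymp\frac{b^2K}{m\log K}.$$
For smaller $m$, monotonicity gives a lower bound of constant order. The larger of the two terms is at least half their sum, which completes the proof. *Q.E.D.*

## D Proof of Theorem 2

**Part (i).** Lemma 1 applies to the sketch as well as to the full sample. With $b=\bar b$, the constrained minimum in Lemma 3 therefore equals the unconstrained one. Lemma 3, polarization and (1) give the upper bound.

For the lower bound, let $d\le2$. Theorem 1 supplies the term $\bar b/\sqrt m$ and covers bounded $m$. For the other term, use the construction of Appendix C with $h=\lfloor K/4\rfloor$, so that $\Lambda\asymp\bar b$. Take $J$ bridges with
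$$p_j=q_j=q=\frac1{100}\min\Big\{\frac1m,\frac1{J\Lambda^2}\Big\}.$$
Then $T=\Lambda^2Jq/2\le1/200$ and $\hat\beta\ge0.99T$.

Let $N_j$ and $N'_j$ count the two rows of bridge $j$ in the sketch. Let $Q$ be the residual sum of squares of $z$ in the sketch, outside the anchor. Using $\phi^\circ$ on the chain, and reading $0/0$ as zero,
$$Q\le\Lambda^2\sum_j\frac{N_jN'_j}{N_j+N'_j}\le\frac{\Lambda^2}2\sum_jN_jN'_j.$$
Hence $\mathbb EQ\le m^2qT\le mT/100$, and $Q\le mT/25$ with probability at least $3/4$.

The anchor has probability at least $1/3$. Once $m$ exceeds an absolute constant, the centered sum of squares $Q_0$ of $x$ in the anchor is at least $m/4$ with probability at least $3/4$. When both events occur,
$$\tilde\beta_{OLS}=\frac Q{Q+Q_0}\le\frac{4T}{25}.$$
The mean error is thus at least $0.4T\asymp\min\{1,\bar b^2K/m\}$.

**Part (ii).** Use the anchor and the chain with $h=\lfloor K/4\rfloor$.

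For $d\ge3$, add one bridge whose rows each have mass $1/\Lambda$. Change its outcomes to $z=-1$ on the row containing $u_h^+$ and $z=1$ on the row containing $u_h^-$. By (13), $\int zw\,d\mu=0$. Hence $\phi_x=\phi_y=0$, FE holds, and $\hat\beta\ge1/2$. If $m\le b_*\le\Lambda/2$, the sketch misses the bridge with probability at least $1/2$. In that case the dummies fit $y$ exactly, and $\tilde\beta_{OLS}=0$.

For $d=2$, we may assume that $K$ is large, by taking $c$ small. Let $l=\lceil\log K\rceil$ and $J'=\lfloor K/(8l)\rfloor$. Join $u_h^+$ to $u_h^-$ by $J'$ paths of $2l$ rows, each passing through its own new levels. Give each row mass $1/(\Lambda J')$. Along each path, let $z$ alternate in sign, starting with $-1$ at $u_h^+$. The added mass is $2l/\Lambda\le1$, and again $\int zw\,d\mu=0$. Thus $\phi_x=\phi_y=0$, FE holds, and $\hat\beta\ge1/2$.

The sketch contains some complete path with probability at most $J'(m/(\Lambda J'))^{2l}$. This is at most $1/K$ when $m\le\Lambda J'/e$, a quantity of order $K^2/\log K$. If no path is complete, $\phi^\circ$ extends row by row to an exact fit of $y$, and $\tilde\beta_{OLS}=0$. *Q.E.D.*
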